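# A Computationally Efficient Algorithm for Linear Swap Regret in Adversarial Linear MDPs with Aggregate Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Markov decision process (MDP) with unknown transitions, the set $\mathcal K$ of expected feature vectors of policies is unknown. Liu, Wei and Zhou (2026) compete with every point of $\mathcal K$ in polynomial time, under adversarial losses and aggregate bandit feedback. We ask whether a learner can compete with every *affine map from $\mathcal K$ to itself*, that is, whether it can have small linear swap regret. Such a map can magnify directions in which $\mathcal K$ is too thin to estimate.

We give a polynomial-time algorithm that does so without any reachability or conditioning assumption. Over $K$ episodes, its linear swap regret is of order $K^{2/3}$ in every linear MDP. It has the optimal order $\sqrt K$ in tabular MDPs, in linear contextual bandits, and against Lipschitz maps in every linear MDP. The main idea makes the learner pay only for the *square* of the error with which it knows its own feature vector.

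## 1 Introduction

Polynomial-time regret bounds for adversarial linear MDPs with bandit feedback went from $K^{14/15}$ (Luo et al., 2021) through $K^{3/4}$ (Liu et al., 2024) to $\sqrt K$ (Liu, Wei and Zhou, 2026; LWZ below). These bounds compare the learner with a single point of the policy-feature set $\mathcal K$. In games one wants more: no rule that *transforms* the learner's choices should do better. Linear swap regret allows every affine rule that preserves the decision set. It yields linear correlated equilibria, and it can be minimized efficiently when the set is known and losses are fully observed (Daskalakis et al., 2025).

**Can linear swap regret be minimized when $\mathcal K$ is unknown?**

An accurate Euclidean estimate of $\mathcal K$ does not settle this. Take two contexts with probabilities $1-\epsilon$ and $\epsilon$, and two actions, so that $\mathcal K$ is a rectangle of height $\epsilon$. The rule "do in the common context what was recommended for the rare one" is affine, and it magnifies errors by about $1/\epsilon$. In an MDP, such thin coordinates also depend on how the policy interacts with the unknown transitions. A state of probability $\epsilon$ is estimated to relative error $(\epsilon K)^{-1/2}$, while ignoring it costs $\epsilon K$. Paying for this error in every episode gives $K^{2/3}$ even in the tabular case.

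We answer the question affirmatively. Following Gordon et al. (2008), we learn a distribution over rules. We do this with the exponential-weights and cutting scheme of Ito et al. (2019) and LWZ, and add two components.

The first replaces the usual fixed-point computation. For $\sqrt K$ episodes at a time, we freeze a finite dictionary of policies whose first *two* moments are stationary under the random rule. Reweighting this dictionary produces a negative quadratic term in the regret. That term absorbs estimation error, at a cost of its square, whenever the error is small relative to the dictionary's spread.

The second creates this spread in every direction. It perturbs a policy often on rare states and seldom on common ones, so the perturbation costs little.

Section 2 states the result. Sections 3 and 4 present and analyze the first component, Section 5 builds the second, and Section 6 bounds the running time. Appendix A covers earlier work.

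## 2 Preliminaries

**Linear MDPs.** There are $H$ layers, $A$ actions and a fixed initial state $s_1$. The known features $\phi_h(s,a)\in\mathbb R^d$ have norm at most one. Transitions and losses are
$$P_h(s'\mid s,a)=\phi_h(s,a)^\top\psi_h(s'),\qquad \ell_{k,h}(s,a)=\phi_h(s,a)^\top\theta_{k,h}\in[0,1].$$
We assume $\|\theta_{k,h}\|_2\le\sqrt d$ and $\|\sum_{s'}\psi_h(s')f(s')\|_2\le\sqrt d\|f\|_\infty$. The adversary may choose $\theta_k=(\theta_{k,h})_h$ based on earlier episodes. The learner runs a policy $\pi_k$ and sees its trajectory and total loss $L_k$.

Let $p=dH$ and $\phi^\pi=(\mathbb E^\pi\phi_h(S_h,A_h))_h\in\mathbb R^p$. We allow history-dependent policies and mixtures. This does not change the convex set $\mathcal K=\{\phi^\pi\}$.

The MDP is *tabular* if the features in each layer are distinct standard basis vectors. It is a *linear contextual bandit* if $H=2$ and $\phi_1(s_1,\cdot)\equiv e_1$.

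**Linear swap regret.** A *deviation* is an affine map $\Phi:\mathcal K\to\mathcal K$. Define
$$\operatorname{Reg}_K(\Phi)=\sum_{k=1}^K\langle\phi^{\pi_k}-\Phi(\phi^{\pi_k}),\theta_k\rangle .$$

**Notation.** Both $\lesssim$ and $O^*$ hide polynomials in $d,H,\log(KA)$. The unit ball is $\mathbb B$. "With high probability" (w.h.p.) means failure probability $(KdH)^{-c}$ for a constant $c$ of our choice.

**Theorem 2.1 (Main result).** *In each case below, an algorithm running in time $\operatorname{poly}(K,d,H,A)$ guarantees the stated bound w.h.p.*

1. *In every linear MDP, $\sup_\Phi\operatorname{Reg}_K(\Phi)\lesssim K^{2/3}$.*
2. *In tabular MDPs and linear contextual bandits, $\sup_\Phi\operatorname{Reg}_K(\Phi)\lesssim\sqrt K$.*
3. *In every linear MDP, given $B\ge1$, $\operatorname{Reg}_K(\Phi)\lesssim B\sqrt K$ simultaneously for all $B$-Lipschitz deviations.*

Constant deviations give ordinary regret, so the exponent in parts 2 and 3 is optimal. We do not know whether the exponent in part 1 is optimal, and we have not optimized the dependence on $d$ and $H$.

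**Tools.** Let $\Lambda_h=I+\sum\phi\phi^\top$, summed over the layer-$h$ features collected so far. Put $\sigma_h=\|\phi_h(S_h,A_h)\|_{\Lambda_h^{-1}}$ and
$$U(\pi)=\mathbb E^\pi\sum_h\sigma_h,\qquad u(\pi)=\mathbb E^\pi\sum_h\sigma_h^2 .$$

**Fact 2.2** (LWZ, Lemmas 5.1–5.2 and Theorem 5.3). *W.h.p., every call to the polynomial-time procedure* ApproxSEP$(y,\zeta)$*, with $\zeta\in[K^{-1/2},2]$, returns one of the following:*

- *a halfspace that contains $\mathcal K+\zeta\mathbb B$ and excludes $y$;*
- *$K$ Gibbs policies $\pi_j$ with $\|y-\frac1K\sum_j\phi^{\pi_j}\|_2^2\lesssim\zeta^2+\frac1K\sum_jU(\pi_j)^2$. In this case $\|y\|_2\le Y:=12\sqrt H$.*

*Each layer of a Gibbs policy has $O(d^2)$ parameters. Their magnitudes and Lipschitz constants are polynomially bounded.*

**Fact 2.3** (LWZ, Lemmas C.1, C.4 and E.1–E.3). *Let $\mathcal O_1\supseteq\mathcal O_2\supseteq\cdots$ be convex bodies in $R'\mathbb B\subset\mathbb R^q$ that contain $M+r_0\mathbb B$. Let $Z_0=0$, and let $\mu_b,\Sigma_b$ be the mean and covariance of the density proportional to $e^{-\eta\langle Z_{b-1},\cdot\rangle}$ on $\mathcal O_b$.*

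*(a) We have $\eta\|Z_{b-1}\|_{\Sigma_b}\le\sqrt q$. For every $M'\in\mathcal O_b$,*
$$\|\mu_b-M'\|_{\Sigma_b^{-1}}\le24q-4\eta\langle\mu_b-M',Z_{b-1}\rangle .$$

*(b) If $\eta\|Z_b-Z_{b-1}\|_{\Sigma_b}\le\frac12$ for all $b$, then*
$$\sum_b\langle\mu_b-M,Z_b-Z_{b-1}\rangle\le\frac{q\log(R'/r_0)}\eta+\eta\sum_b\|Z_b-Z_{b-1}\|_{\Sigma_b}^2 .$$

*(c) W.h.p., one can compute in polynomial time estimates with $\frac12\Sigma_b\preceq\hat\Sigma_b\preceq2\Sigma_b$ and $\|\hat\mu_b-\mu_b\|_{\Sigma_b^{-1}}\le1/(40K)$. Call $\hat\mu_b\pm\hat\Sigma_b^{1/2}e_j/(16e)$, $j\in[q]$, the* support points*. A cut that excludes a support point removes at least a $1/(2e)$ fraction of the mass.*

## 3 Algorithm Overview

We represent deviations by matrices in $\mathbb R^{p\times(p+1)}\cong\mathbb R^q$. A matrix acts on a *reading* $\hat z\in\mathbb R^{p+1}$, which estimates a policy's position in $\mathcal K$. Write $e_0$ for the first basis vector of $\mathbb R^{p+1}$.

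**Definition 3.1 (Reader).** A reader takes the data and a Gibbs policy $\pi$. In polynomial time it returns a policy $\pi'$, the finite law of a random vector $\hat z\in3\sqrt H\,\mathbb B$, and numbers $\alpha,\zeta\in[0,1]$.

It has *budget* $\Gamma\in[\sqrt K,K]$ for a class $\mathcal F$ of deviations if the following holds w.h.p., for a known $R\le\operatorname{poly}(K,d,H)$. Each $\Phi\in\mathcal F$ has a matrix $M_\Phi$ with $\|M_\Phi\|_F\le R$ and $M_\Phi e_0\in\mathcal K$, and every call satisfies:

- **(R1) Feasibility.** $M_\Phi\hat z\in\mathcal K+\zeta\mathbb B$ for every value of $\hat z$.
- **(R2) Accuracy.** Some vector $\delta$, not depending on $\Phi$, satisfies
$$\delta\delta^\top\preceq\alpha\operatorname{Cov}(\hat z),\qquad\|\Phi(\phi^{\pi'})-M_\Phi(\mathbb E\hat z+\delta)\|_2\le\zeta+2\sqrt H\alpha .$$
- **(R3) Cost.** With $\mathrm{TV}$ the total variation distance between trajectory laws,
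$$\alpha\lesssim\Gamma u(\pi'),\qquad\zeta^2+\mathrm{TV}(\pi,\pi')^2\lesssim\frac{\Gamma^2}K\Big(u(\pi')+\frac1K\Big).$$

In (R2) the reading may be wrong by $\sqrt\alpha$ standard deviations. The algorithm will pay only $\alpha$ per episode.

Assume $K=m^2$, at the cost of playing arbitrarily in at most $2\sqrt K$ episodes. Split the episodes into $m$ blocks of length $m$. Let $C$ be a sufficiently large polynomial in $d,H,\log(KA)$, and set $\eta=1/(C^2\Gamma)$.

> **Algorithm 1.** Start with $Z_0=0$ and $\mathcal O=(R+1)\mathbb B\subset\mathbb R^q$. For each block $b$:
>
> 1. Compute the support points for $(\mathcal O,Z_{b-1})$. Let $\mathbf M$ be uniform on them.
> 2. Build a dictionary (Step 1). If this produces a cut, shrink $\mathcal O$ and return to line 1.
> 3. Play $m$ episodes by tilting the dictionary (Step 2).
> 4. Compute $Z_b$ (Step 3) and add the block's transitions to the data.

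**Step 1. Build a dictionary or find a cut.** A *target* is a pair $(y,\zeta)$ with $y=M'z$. Here $M'$ is a support point, and $z$ is either $e_0$ with $\zeta=0$ or a value of a reading returned with slack $\zeta$. To process a target, call ApproxSEP$(y,\zeta+K^{-1/2})$.

If it returns a halfspace $\mathcal H$, intersect $\mathcal O$ with $\{M:Mz\in\mathcal H\}$. This excludes $M'$. By (R1), it keeps the ball of radius $r_0=1/(3\sqrt{HK})$ around every $M_\Phi$.

Otherwise, pass each returned policy to the reader and mix the replies uniformly. This gives a policy, a random reading $\hat z$ with random slack $\zeta'$, and averages of the replies' $\alpha$ and $\delta$. By Cauchy–Schwarz and the law of total variance, (R2) holds for the mixture with $\mathbb E\zeta'$ in place of $\zeta$. The target's *successor* is $(y',\zeta')=(\mathbf M\hat z,\zeta')$, with $\mathbf M$ drawn independently.

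Let $\nu_0$ be the law of $(\mathbf Me_0,0)$. Obtain $\nu_{t+1}$ from the law of the successor of $\nu_t$ by Carathéodory reduction: keep at most $(p+2)^2$ atoms while preserving the means of $y$, $yy^\top$ and $\zeta^2$. Process all atoms of $\nu_0,\dots,\nu_K$.

The *dictionary* is $\nu=\frac1K\sum_{t<K}\nu_t$. For a draw from $\nu$ and its successor, telescoping gives
$$\|\mathbb E(y'-y)\|_2\le\frac{2Y}K,\qquad\|\mathbb E(y'y'^\top-yy^\top)\|_{\rm op}\le\frac{Y^2}K,\qquad\mathbb E\zeta^2\le\mathbb E\zeta'^2.\tag{1}$$

For atom $i$, write $y_i,\hat z_i,\alpha_i,\delta_i$ for the quantities above. Let $\bar z_i=\mathbb E\hat z_i$, and let $x_i$ be the true feature vector of its policy. Define
$$D_i=\mathbb E\,(y_i-\mathbf M\hat z_i)(y_i-\mathbf M\hat z_i)^\top,\qquad D=\mathbb E_\nu D_i,\qquad X_b=\mathbb E_\nu y_iy_i^\top+\tfrac{Y^2}KI .$$
By (1), $D\preceq4X_b$. For families $W=(W_i)_i$ of vectors, we use $\langle W,W'\rangle=\mathbb E_\nu W_i^\top D_iW_i'$ and the associated seminorm $\|W\|$.

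**Step 2. Tilt the dictionary.** Start the block with $W_k=0$. In episode $k$, choose weights $\lambda_{k,i}\in[\frac12,\frac32]$ with $\mathbb E_\nu\lambda_{k,i}=1$ to minimize, within $1/K$, the Euclidean norm of
$$w_k=\mathbb E_\nu\,\lambda_{k,i}\,(y_i-\hat\mu_b\bar z_i+D_iW_{k,i}).$$
Draw an atom $I$ with probability $\nu_I\lambda_{k,I}$ and run its policy. With $\gamma=5Y\sqrt p$, set
$$\hat\theta_k=\frac{X_b^{-1}y_IL_k}{\lambda_{k,I}},\qquad G_k=(\lambda_{k,i}\hat\theta_k)_i,\qquad W_{k+1}=\Big(1-\frac1m\Big)W_k+\frac{G_k}{2\gamma m}.$$

**Step 3. Update the weights on deviations.** Define
$$V_b=\sum_{k\in b}G_k,\qquad g_b=\mathbb E_\nu V_{b,i}\bar z_i^\top,\qquad\bar\alpha_b=\mathbb E_\nu\alpha_i,\qquad\Xi_b=\mathbb E\,(1,\mathbf M)(1,\mathbf M)^\top .$$
Call $b$ a *record* unless $\Xi_b^{-1}\preceq\sum_{b'}\Xi_{b'}^{-1}$, where the sum runs over earlier records. Set
$$\beta_b=C\big(\sqrt{\bar\alpha_b}\,\|V_b\|+\Gamma\,\mathbf 1\{b\text{ is a record}\}\big),\qquad Z_b=Z_{b-1}+g_b-4\eta\beta_bZ_{b-1}.$$

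## 4 Regret Analysis and Bonus Design

**Theorem 4.1.** *Given a reader with budget $\Gamma$ for $\mathcal F$, Algorithm 1 ensures $\sup_{\Phi\in\mathcal F}\operatorname{Reg}_K(\Phi)\lesssim\Gamma$ w.h.p.*

All statements in this section hold w.h.p. Until the last line of the proof, hidden factors depend on $C$ only logarithmically.

Fix $M=M_\Phi$ and put $\kappa_b=\|(1,M)\|_{\Xi_b^{-1}}$. Then
$$\kappa_b^2=1+\|M-\hat\mu_b\|^2_{\operatorname{Cov}(\mathbf M)^{-1}},\qquad\text{so}\qquad\kappa_b\lesssim1+\|M-\mu_b\|_{\Sigma_b^{-1}}.$$
Every affine function $f$ satisfies $f(M)^2\le\kappa_b^2\,\mathbb Ef(\mathbf M)^2$. Hence, for every $v$,
$$\mathbb E\langle y_i-M\hat z_i,v\rangle^2\le\kappa_b^2\|v\|_{D_i}^2,\qquad|\langle M\delta_i,v\rangle|\le\sqrt{\alpha_i}\,\kappa_b\|v\|_{D_i}.\tag{2}$$
The second inequality follows from the first and (R2).

The next lemma collects the concentration bounds. It is proved in Appendix B.

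**Lemma 4.2.**

*(a) We have $\sum_bm\bar\alpha_b\lesssim\Gamma$, $\sum_k\|G_k\|^2\lesssim K$, $\|W_k\|\lesssim1$, and $\|g_b\|_{\Sigma_b}\lesssim\|V_b\|\lesssim m$.*

*(b) The step condition of Fact 2.3(b) holds, and there are $O^*(1)$ records.*

*(c) For any given predictable sequence with $\|v_k\|_{X_b^{-1}}\le1$, we have $|\sum_k\langle v_k,\theta_k-\hat\theta_k\rangle|\lesssim\Gamma$.*

*(d) For all $\Phi\in\mathcal F$,*
$$\operatorname{Reg}_K(\Phi)\le\sum_b\mathbb E_\nu\langle y_i-M(\bar z_i+\delta_i),V_{b,i}\rangle+O^*\big(\Gamma\max_b\kappa_b\big).$$

The summand in (d) equals
$$\underbrace{\mathbb E_\nu\langle y_i-\hat\mu_b\bar z_i,V_{b,i}\rangle}_{\text{drift}_b}+\underbrace{\langle\hat\mu_b-M,g_b\rangle}_{\text{regret over matrices}}-\underbrace{\mathbb E_\nu\langle M\delta_i,V_{b,i}\rangle}_{\text{misreading}}.\tag{3}$$
A fixed-point method would make the drift zero. Tilting gives a negative quadratic term.

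**Lemma 4.3 (Negative drift).** $\sum_b\mathrm{drift}_b\le O^*(\Gamma)-\sum_b\|V_b\|^2/(8\gamma m)$.

*Proof.* We first bound $\|w_k\|_2$. Fix $v\in\mathbb B$, and write $t=\langle y,v\rangle$ and $t'=\langle y',v\rangle$ for a dictionary draw and its successor. The weights $\lambda=1-(t-\mathbb Et)/(4Y)$ are feasible. Using $t(t-t')=\frac12(t^2-t'^2)+\frac12(t-t')^2$ and (1),
$$\mathbb E[\lambda(t-t')]\le\frac{3Y}K-\frac{\|v\|_D^2}{8Y}.$$
Also $\mathbb E_\nu\lambda_i\langle D_iW_{k,i},v\rangle\le\frac32\|W_k\|\|v\|_D$. The sum of these bounds is at most $\frac92Y\|W_k\|^2+3Y/K$. Since $\langle w_k,v\rangle$ is bilinear in $(\lambda,v)$, the minimax theorem gives one $\lambda$ that works for all $v$. Therefore
$$\|w_k\|_2\le5Y\|W_k\|^2+4Y/K,\qquad\langle w_k,\theta_k\rangle\le\gamma\|W_k\|^2+O^*(1/K).$$

Cauchy–Schwarz and $D\preceq4X_b$ give $\|w_k\|_{X_b^{-1}}\le3(1+\|W_k\|)\lesssim1$. Put $F_k(W)=\langle W,G_k\rangle-\gamma\|W\|^2$. By Lemma 4.2(c),
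$$\sum_b\mathrm{drift}_b=\sum_k\big(\langle w_k,\hat\theta_k\rangle-\langle W_k,G_k\rangle\big)\le O^*(\Gamma)-\sum_kF_k(W_k).$$

Within a block, $W_k$ follows gradient ascent on the concave functions $F_k$ with step $1/(2\gamma m)$. So for every $W$,
$$\sum_{k\in b}F_k(W_k)\ge\langle W,V_b\rangle-2\gamma m\|W\|^2-\frac1{4\gamma m}\sum_{k\in b}\|G_k-2\gamma W_k\|^2 .$$
Take $W=V_b/(4\gamma m)$. By Lemma 4.2(a), the last term sums over blocks to $O^*(K/m)$. ∎

*Proof of Theorem 4.1.* Apply Fact 2.3(a,b) to the increments $g_b-4\eta\beta_bZ_{b-1}$. Since $\eta\beta_b\lesssim1$, we get
$$\sum_b\langle\hat\mu_b-M,g_b\rangle+\sum_b\beta_b\big(1+\|M-\mu_b\|_{\Sigma_b^{-1}}\big)\lesssim\frac1\eta+\sum_b\beta_b+\eta\sum_b\|V_b\|^2.\tag{4}$$
Replacing $\mu_b$ by $\hat\mu_b$ in the first sum costs only $\sum_b\|g_b\|_{\Sigma_b}/K\lesssim1$.

By (2), the misreading is at most $\kappa_b\sqrt{\bar\alpha_b}\|V_b\|$ in absolute value. By the definition of a record, $\max_b\kappa_b\le\sum_{b\text{ record}}\kappa_b$. For large $C$, the second sum on the left of (4) therefore covers both the misreading and the last term of Lemma 4.2(d). Combining (3), (4) and Lemma 4.3,
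$$\operatorname{Reg}_K(\Phi)\le O^*\Big(C^2\Gamma+C\sum_b\sqrt{\bar\alpha_b}\|V_b\|+\sum_b\frac{\|V_b\|^2}{C^2\Gamma}\Big)-\sum_b\frac{\|V_b\|^2}{8\gamma m}.$$
Since $\Gamma\ge m$, half of the negative term absorbs the third term. By the AM–GM inequality, the other half reduces the second term to $O^*(C^2\sum_bm\bar\alpha_b)$. The total is $O^*(C^2\Gamma)$. ∎

## 5 From a policy to a reading

Set $\rho=K^{-1/3}$ for part 1 of Theorem 2.1 and $\rho=K^{-1/2}$ for part 2. We build a reader with budget $\Gamma=\rho K$ for all deviations.

### 5.1 Coordinates and evaluation

Fix a default action $a_0$. The *raw coordinates* are
$$\xi_h(s,a)=\tfrac12\big(\phi_h(s,a)-\phi_h(s,a_0)\big),\qquad z^\pi=\big(1,(\mathbb E^\pi\xi_h(S_h,A_h))_h\big).$$
A state at which the policy plays $a_0$ contributes exactly zero, however rare it is. The policy that always plays $a_0$ has coordinates $e_0$.

**Lemma 5.1 (Bounded representation).**

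*(a) There is a matrix $T$ with $\|T\|_F\lesssim1$ and $\phi^\pi=Tz^\pi$ for all $\pi$.*

*(b) In a tabular MDP, every deviation has a matrix with $\|M_\Phi\|_F\le\operatorname{poly}(K,d,H)$ such that $\Phi(\phi^\pi)=M_\Phi z^\pi$ whenever $\pi$ plays $a_0$ at all states with $\max_{\pi''}\Pr^{\pi''}(s)<\rho/4$.*

*(c) In the general and contextual cases, a polynomial-time warm-up of $O^*(\Gamma)$ episodes* rejects *some states and redefines $\xi_h(s,a)\in\mathbb B$, keeping $\xi_h(s,a_0)=0$. W.h.p., every policy visits a rejected state with probability $O^*(\rho)$, and the representation in (b) holds for all policies that play $a_0$ at rejected states.*

We use the coordinates from (b) or (c), and let $R\ge6$ be the norm bound. For each state, compute an approximate G-optimal design $\varpi_s$ on the actions (Kiefer and Wolfowitz, 1960). It satisfies
$$\xi_h(s,a)\xi_h(s,a)^\top\preceq2d\,J_h(s)\ \text{ for all }a,\qquad J_h(s):=\mathbb E_{a\sim\varpi_s}\xi_h(s,a)\xi_h(s,a)^\top .$$

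Given a matrix $\Omega_h\succeq I$, define a radius and a survival probability:
$$r_h(s)^2=1+\max_a\|\xi_h(s,a)\|_{\Omega_h}^2,\qquad\chi_h(s)=\operatorname{CLIP}_{[0,1]}\big(2-\rho\,r_h(s)^2\big).$$
At rejected states, set $r_h=\infty$ and $\chi_h=0$. Products containing $\chi_h$ are zero there.

The *stopped policy* follows $\pi$, except that on arriving at $S_h$ it stops with probability $1-\chi_h(S_h)$. Once stopped, it plays only $a_0$. Write
$$\mathbb E_hf=\mathbb E^\pi\Big[f(S_h)\prod_{l<h}\chi_l(S_l)\Big].$$
Let $u_h$ be the expected sum of $\sigma_l^2$ over the steps $l<h$ taken before stopping.

**Lemma 5.2 (Evaluation).** *From the data, $\pi$ and $\chi_{<h}$, one can compute a number $\tau_h$ for which the following holds w.h.p. We have $\tau_h\lesssim\Gamma u_h$. If $\tau_h\le1$, each expectation $\mathbb E_hf$ used below, with $|f|\le F$, can be estimated with squared error at most*
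$$\tau_h\,\rho\,\big(\mathbb E_hf^2+\rho F^2\big).$$
*The same bound holds for the probes of Section 5.3, which decrease one survival probability.*

Both lemmas are proved in Appendix C.

### 5.2 Rescaling the thin directions

Let $\iota=1/(RK)$, and let $j$ range over the integers $j\ge0$ with $4^j\le2/\rho$. Let $n_2$ be $8p$ times the number of such $j$. With $n_1\lesssim1$ as in Lemma 5.3, put $\tau_*=1/(10^4pn_1n_2^2)$.

The reader treats the layers in increasing order. If some $\tau_h>\tau_*$, it returns the *trivial reply*
$$(\pi',\hat z,\alpha,\zeta)=(\pi,e_0,1,0).$$
This satisfies (R1) and (R2) with $\delta=0$. It satisfies (R3) because $1<\tau_h/\tau_*\lesssim\Gamma u(\pi)$.

Otherwise, start from $\Omega_h=I$ and repeat the following.

1. Form a symmetric estimate $\hat Q$ of $Q=\mathbb E_h[\chi_h\Omega_h^{1/2}J_h\Omega_h^{1/2}]$.
2. If $\hat Q+\iota^2\Omega_h\succeq I$, stop.
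3. Take a unit vector $v$ with $v^\top(\hat Q+\iota^2\Omega_h)v<1$, and add $\Omega_h^{1/2}vv^\top\Omega_h^{1/2}$ to $\Omega_h$.

**Lemma 5.3.** *The loop ends after at most $n_0=O(d\log(d/\iota))$ updates. For a known $n_1\lesssim1$, it ends with*
$$\mathbb E_h\min(r_h^2,1/\rho)\le n_1,\qquad Q+\iota^2\Omega_h\succeq\tfrac34I.\tag{5}$$
*Consequently $\mathbb E_h[\chi_hr_h^2]\le2n_1$ and $\mathbb E_h[1-\chi_h]\le\rho n_1$.*

*Proof.* Initially the first expectation is at most $2+\Pr(\text{rejected})/\rho\lesssim1$. Let $n_1$ be this bound plus $3dn_0$.

Suppose the first inequality in (5) currently holds. Each entry of the integrand of $Q$ is bounded by $\chi_hr_h^2\le2/\rho$ and has second moment at most $4n_1/\rho$. Lemma 5.2 gives $\|\hat Q-Q\|_{\rm op}\le d\sqrt{8\tau_*n_1}\le\frac14$. This proves the second inequality at termination. At an update, it gives $v^\top(Q+\iota^2\Omega_h)v\le\frac54$.

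An update therefore raises the first expectation by at most
$$\mathbb E_h\Big[\mathbf 1\{r_h^2\le1/\rho\}\max_a\langle\Omega_h^{1/2}v,\xi_h\rangle^2\Big]\le2d\,v^\top Qv\le3d.$$
It also doubles $\det\Omega_h$ and raises the trace by at most $2/\iota^2$. After $n$ updates we have $2^n\le(1+2n/\iota^2)^d$, so $n\le n_0$. This closes the induction. ∎

### 5.3 Perturbing the policy

For each $(h,j,i)$ with $i\in[d]$, define two *probes*, indexed by a sign. A probe follows the stopped policy. If it survives at $S_h$, it *fires* with probability $\min(1,r_h^2/4^j)$. On firing, it draws $a\sim\varpi_{S_h}$ and plays it with probability
$$\tfrac12\big(1\pm(\Omega_h^{1/2}\xi_h(S_h,a))_i/r_h\big).$$
Otherwise it plays $a_0$. After firing, it plays $a_0$ in all later layers.

Set $\alpha=\max_h\tau_h/\tau_*$ and $\zeta=1/K$. The policy $\pi'$ runs each probe with probability
$$c_j=\frac1{n_2}\Big(\frac{\rho4^j}2+2^j\sqrt{\alpha\rho/2}\Big),$$
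and runs the stopped policy otherwise. Each term in parentheses is at most one, so the probes have total probability at most $\frac12$.

For each component $o$ of this mixture, use Lemma 5.2 to estimate the means of $\Omega_h^{1/2}\xi_h$. This gives an estimate $\tilde z_o$ of its coordinates $z_o$. The reading is
$$\hat z=\tfrac12(\tilde z_o+\mathbb E_o\tilde z_o),\qquad o\text{ drawn from the mixture}.$$

**Lemma 5.4.** *This reply satisfies (R1)–(R3).*

*Proof.* **The representation applies.** Every component plays $a_0$ wherever $\chi_h=0$. This includes the rejected states.

In the tabular case, suppose $\chi_h(s)>0$, and take $v=2e_{s,a}$ for some $a\ne a_0$. Then $\langle v,\xi_h(s,a)\rangle=1$, so $\|v\|^2_{\Omega_h^{-1}}\ge\rho/2$. Testing (5) on $\Omega_h^{-1/2}v$ gives $\Pr^\pi(s)+4\iota^2\ge3\rho/8$, and hence $\Pr^\pi(s)\ge\rho/4$.

Thus, in all cases, Lemma 5.1 applies to every mixture of the components.

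**Cost.** We have $u(\pi')\ge u_h/2$, so $\alpha\lesssim\Gamma u(\pi')$. A probe fires with probability at most $2n_14^{-j}$. Hence $\mathrm{TV}(\pi,\pi')\lesssim\rho+\sqrt{\alpha\rho}$. Since $\rho=\Gamma/K$, this gives (R3).

**Estimation error.** For vectors with first coordinate zero, let $\|x\|_\Omega^2=\sum_h\|x_h\|^2_{\Omega_h}$. Each integrand is bounded by $\chi_hr_h\le\sqrt{2/\rho}$ and has second moment at most $2n_1$. Thus
$$\|\tilde z_o-z_o\|_\Omega\le\sqrt{4pn_1\tau_*\alpha\rho}=\frac{\sqrt{\alpha\rho}}{50n_2}=:\Delta.\tag{6}$$

**The probes span all directions.** The coordinates $z^\pm_{hji}$ of two paired probes differ only in layer $h$. There,
$$2^j\,\Omega_h^{1/2}(z^+_{hji}-z^-_{hji})=Q_je_i,\qquad Q_j=\mathbb E_h\Big[\chi_h\min\Big(\frac{2^j}{r_h},\frac{r_h}{2^j}\Big)\Omega_h^{1/2}J_h\Omega_h^{1/2}\Big].$$
Whenever $\chi_h>0$, some $j$ satisfies $2^j\le r_h<2^{j+1}$. So $\sum_jQ_j\succeq Q/2$, and (5) gives $N_h:=\sum_jQ_j+\iota^2\Omega_h\succeq\frac38I$.

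Given $x$, put $t_h=N_h^{-1}\Omega_h^{1/2}x_h$ and $x'_h=\iota^2\Omega_h^{1/2}t_h$. Then
$$x=\sum_{h,j,i}t_{h,i}\,2^j(z^+_{hji}-z^-_{hji})+x',\qquad|t_{h,i}|\le3\|x\|_\Omega,\qquad\|x'\|_2\le2\iota\|x\|_\Omega.\tag{7}$$
The last bound uses $\|x_h'\|_2^2\le\iota^2\,t_h^\top N_ht_h$.

**Feasibility.** By (6), $\hat z=\frac12(z_o+z^{\pi'})+x$ with $\|x\|_\Omega\le\Delta$. The first term is a mixture that puts weight at least $c_j/2$ on each probe. By (7), adding $x-x'$ moves weight at most $3\Delta2^j\le c_j/2$ between paired probes. So $\hat z-x'$ is the exact coordinate vector of a mixture of components. Since $\|M_\Phi x'\|_2\le2R\iota\Delta\le\zeta$, (R1) follows.

**Accuracy.** Let $\|v\|_*=\sup\{\langle x,v\rangle:\|x\|_\Omega\le1\}$. By (7),
$$\|v\|_*\le3\sum_{h,j,i}2^j|\langle z^+_{hji}-z^-_{hji},v\rangle|+2\iota\|v\|_2 .$$
There are $n_2/8$ terms. Replacing $z^\pm$ by $\tilde z^\pm$ changes the right side by at most $\frac34n_2\sqrt{2/\rho}\,\Delta\|v\|_*\le\frac12\|v\|_*$. Moreover,
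$$\operatorname{Var}\langle\hat z,v\rangle\ge\frac\rho{16n_2}\sum_{h,j,i}4^j\langle\tilde z^+_{hji}-\tilde z^-_{hji},v\rangle^2 .$$
By Cauchy–Schwarz, $\|v\|_*\le9n_2\sqrt{\operatorname{Var}\langle\hat z,v\rangle/\rho}+4\iota\|v\|_2$. With (6), this gives
$$\langle z^{\pi'}-\mathbb E\hat z,v\rangle\le\sqrt{\alpha\operatorname{Var}\langle\hat z,v\rangle}+\iota\|v\|_2\qquad\text{for all }v.$$
The right side is the support function of $\{\delta:\delta\delta^\top\preceq\alpha\operatorname{Cov}(\hat z)\}+\iota\mathbb B$. So $z^{\pi'}-\mathbb E\hat z$ lies in this set. Since $R\iota=\zeta$, (R2) follows. ∎

### 5.4 Final Regret Bound

*Proof of Theorem 2.1.* Parts 1 and 2 follow from Lemma 5.4 and Theorem 4.1. The warm-up adds $O^*(\Gamma)$ regret.

For part 3, we may assume $B\le\sqrt K$. Use the raw coordinates. Extend a $B$-Lipschitz deviation to $\mathbb R^p$ by first projecting onto the affine hull of $\mathcal K$. By Lemma 5.1(a), it is represented on all policies by a matrix of norm at most some $R\lesssim B$.

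Least-squares evaluation (Appendix C.2, with $\chi\equiv1$) gives an estimate $\tilde z$ and a computable bound $\epsilon$ with $\|\tilde z-z^\pi\|_2\le\epsilon\lesssim U(\pi)$. Return $(\pi,\tilde z,0,R\epsilon)$ if $R\epsilon\le1$, and the trivial reply otherwise. Conditions (R1) and (R2) hold with $\delta=0$. Also $\alpha+\zeta^2\le R^2\epsilon^2\lesssim B^2u(\pi)$, which gives (R3) with $\Gamma=B\sqrt K$. Apply Theorem 4.1. ∎

## 6 Computation

We count real arithmetic operations. One attempt at a dictionary makes $O(Kp^2)$ calls to ApproxSEP, each followed by $K$ calls to the reader. A reader call performs $O^*(1)$ policy evaluations, and these need function values only at observed states. Each tilt is a convex quadratic program with $O(Kp^2)$ variables.

The region $\mathcal O$ always contains a ball of radius $r_0$, and every cut removes a constant fraction of its mass. So block $b$ has $O(q\log(R/r_0)+\eta R\|Z_{b-1}\|_F)$ cuts, which is polynomial by Appendix B. If a loop exceeds its high-probability bound, we stop learning and play $a_0$. The running time is then always polynomial.

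## Appendix A. Related Work

### A.1 Adversarial MDPs

Lancewicki and Mansour (2025) and Levy et al. (2026) improve the tabular bounds for aggregate feedback. LWZ and Kulkarni et al. (2026) obtain $\sqrt K$ regret in linear MDPs. These guarantees concern constant deviations. Erez et al. (2023) bound swap regret in Markov games against state-wise action substitutions, which form a different class. We know of no earlier sublinear bound against all affine self-maps of $\mathcal K$ in a linear MDP with unknown transitions.

### A.2 Swap regret

Blum and Mansour (2007) treat the simplex, and Farina and Pipis (2023) treat linear deviations in extensive-form games. The closest results are those of Daskalakis et al. (2025) and Anagnostides et al. (2026) for general convex sets. There the learner has oracle access to the set, knows the point it plays, and sees the whole loss vector.

Several ingredients here come from earlier work. Cutting a matrix only after it maps a point outside the set is the semi-separation idea of Daskalakis et al. Averaging an orbit to make its mean stationary is the expected fixed point of Zhang et al. (2024), which we extend to second moments. The minimax step in Lemma 4.3 is in the style of Blackwell (1956). The record bonus follows Lee et al. (2020) and Zimmert and Lattimore (2022). The rescaling loop is a variant of the outlier removal of Dunagan and Vempala (2004).

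## Appendix B. Omitted Proofs in Section 4

We prove Lemma 4.2.

**Summing the certificates.** Let $\bar u_b$ be the $\nu$-average of $u(\cdot)$ over the dictionary's policies. Let $\varepsilon_b^2=\mathbb E_\nu\|x_i-y_i\|_2^2+\mathbb E\zeta'^2$. We have
$$U(\pi)\le\sqrt{Hu(\pi')}+H\,\mathrm{TV}(\pi,\pi'),\qquad\|\phi^\pi-\phi^{\pi'}\|_2\le2\sqrt H\,\mathrm{TV}(\pi,\pi').$$
Fact 2.2, (R3) and the last inequality in (1) then give
$$\bar\alpha_b\lesssim\min(1,\Gamma\bar u_b),\qquad\varepsilon_b^2\lesssim\min\Big(1,\frac{\Gamma^2}K\Big(\bar u_b+\frac1K\Big)\Big).$$

Let $E_b$ be the sum of the observed $\sigma_h^2$ over block $b$, using the design matrices from the start of the block. The block multiplies $\prod_h\det\Lambda_h$ by at least $1+E_b$. Hence $\sum_b\min(1,E_b)\lesssim1$.

Each episode contributes at most $H$ to $E_b$, with conditional mean at least $\bar u_b/2$. So, given the start of the block, $\mathbb Ee^{-E_b/H}\le e^{-m\bar u_b/(4H)}$. It follows that $\min(1,m\bar u_b)\lesssim\mathbb E\min(1,E_b)$. Freedman's inequality gives $\sum_b\min(1,m\bar u_b)\lesssim1$.

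Thus $O^*(1)$ blocks have $m\bar u_b>1$, and the remaining blocks satisfy $\sum_bm\bar u_b\lesssim1$. Applying Cauchy–Schwarz to the latter,
$$\sum_bm(\bar\alpha_b+\varepsilon_b)\lesssim\Gamma.\tag{8}$$

**Parts (a) and (c).** Let $\mathbb E_k$ condition on everything before the draws of episode $k$. Then
$$\theta_k-\mathbb E_k\hat\theta_k=X_b^{-1}\Big(\frac{Y^2}K\theta_k+\mathbb E_\nu\,y_i\langle y_i-x_i,\theta_k\rangle\Big).$$
This vector has $X_b$-norm at most $\sqrt p\,(Y/\sqrt K+\varepsilon_b)$. Also
$$\mathbb E_k\|\hat\theta_k\|_{X_b}^2\le2H^2p,\qquad\|\hat\theta_k\|_{X_b}\le2Hm,\qquad\|G_k\|\le3\|\hat\theta_k\|_{X_b}.$$
Freedman's inequality and (8) give (c). Freedman's inequality also gives $\sum_k\|G_k\|^2\lesssim K$ and $\sum_{k\in b}\|G_k\|\lesssim m$. The latter bounds $\|V_b\|$ and $\|W_k\|$.

Finally, $\Sigma_b\preceq O(q)\operatorname{Cov}(\mathbf M)$, and
$$\operatorname{Var}\langle\mathbf M,g_b\rangle\le\mathbb E\big(\mathbb E_\nu\langle y_i-\mathbf M\bar z_i,V_{b,i}\rangle\big)^2\le\|V_b\|^2 .$$
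So $\|g_b\|_{\Sigma_b}\lesssim\|V_b\|$.

**Part (b).** By (a) and Fact 2.3(a),
$$\eta\|Z_b-Z_{b-1}\|_{\Sigma_b}\le\eta\big(\|g_b\|_{\Sigma_b}+4\sqrt q\,\beta_b\big)\lesssim1/C.$$
For large $C$, this gives the step condition and $4\eta\beta_b\le1$. Hence $\|Z_b\|_F\le\sum_{b'\le b}\|g_{b'}\|_F$, which is polynomial.

Applying Fact 2.3(a) to every point of $M+r_0\mathbb B$ shows that $\|\Sigma_b^{-1}\|_{\rm op}$ is polynomial. So $\Xi_b$ and $\Xi_b^{-1}$ are polynomially bounded. Each record after the first at least doubles the determinant of the sum of $\Xi_b^{-1}$ over records. There are therefore $O^*(1)$ records.

**Part (d).** Under the norm $\sup_{x\in\mathcal K}\|\Phi(x)\|_2$, all deviations lie in a ball of radius $\sqrt H$ in a space of dimension at most $q$. Azuma's inequality on a net of this ball, followed by (R2) and (8), gives
$$\operatorname{Reg}_K(\Phi)\le\sum_k\langle v_k(M),\theta_k\rangle+O^*(\Gamma),\qquad v_k(M)=\mathbb E_\nu\lambda_{k,i}\big(y_i-M(\bar z_i+\delta_i)\big).$$
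By (2), $\|v_k(M)\|_{X_b^{-1}}\le6\kappa_b$.

Apply (c) to $v_k(M)\mathbf 1\{\kappa_b\le2^l\}/(6\cdot2^l)$. Take a union bound over $O^*(1)$ values of $l$ and over a polynomially fine net of $R\mathbb B$, whose logarithmic size is $O^*(1)$. Both $v_k(M)$ and $\kappa_b$ are polynomially Lipschitz in $M$. So replacing $\theta_k$ by $\hat\theta_k$ costs $O^*(\Gamma\max_b\kappa_b)$, uniformly in $M$. ∎

## Appendix C. Omitted Proofs in Section 5

### C.1 Proof of Lemma 5.1

**(a)** View one coordinate of $\phi^\pi$ as an expected reward. The default policy has action values $\langle\phi_h(s,a),w_h\rangle$ with $\|w_h\|_2\le\sqrt d$. By the performance difference lemma, this coordinate equals its default value plus $2\sum_h\langle z_h^\pi,w_h\rangle$.

Consequently every deviation satisfies $\Phi(\phi^\pi)=Mz^\pi$ for some matrix $M$, whose first column lies in $\mathcal K$. Let $v$ be a row of the layer-$h$ block of $M$. Compare two policies that follow any $\pi$ before layer $h$, then maximize or minimize $\langle v,\xi_h\rangle$, and then play $a_0$. Their images under $\Phi$ lie in $\sqrt H\,\mathbb B$. Since $\xi_h(s,a_0)=0$,
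$$\mathbb E^\pi\max_a|\langle v,\xi_h(S_h,a)\rangle|\le2\sqrt H\qquad\text{for every }\pi.\tag{9}$$

**(b)** The coordinates belonging to one state sum to zero, so we may take the columns for $a_0$ to be zero. By (9), the entries for a state reachable with probability $\rho/4$ are at most $16\sqrt H/\rho$ in absolute value. Set the columns of all other states to zero.

**(c)** In the contextual case, let $n=\sqrt K$ and let $\pi^\circ$ be any policy.

In the general case, let $n=\lceil K^{2/3}\rceil$ and run the exploration phase of Wang et al. (2020) for $n$ episodes. By their Lemma 3.2, its design matrices w.h.p. satisfy $\max_\pi U(\pi)\lesssim n^{-1/2}$. Let $\pi^\circ$ be the uniform mixture of its policies.

Run $\pi^\circ$ for $\Theta(\log(KdH))$ groups of $n$ episodes. In raw coordinates, let $\bar J_h$ be the sum of $J_h(s)$ over the sampled layer-$h$ states. Reject $s$ if $J_h(s)\not\preceq\bar J_h$. Replace $\xi_h$ by $(2d\bar J_h)^{\dagger/2}\xi_h$ at the other states, and by zero at rejected states. The new vectors lie in $\mathbb B$.

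*Rejection probability.* Among any $n+1$ positive semidefinite matrices, one that is not dominated by the sum of the others has leverage above $\frac12$. So at most $2d$ of them are undominated. By exchangeability, a single group leaves expected rejected mass at most $2d/n$. Markov's inequality and independence of the groups give $\Pr^{\pi^\circ}(S_h\text{ rejected})\le4d/n$ w.h.p. This finishes the contextual case.

In general, $s_1$ is never rejected. The probability that the next state is rejected equals $\langle\phi_h(s,a),w\rangle\in[0,1]$ for some $w$ with $\|w\|_2\le\sqrt d$. Freedman's inequality on a net of such vectors gives
$$\|w\|^2_{\Lambda_h}\lesssim1+n\,\mathbb E^{\pi^\circ}\langle\phi_h,w\rangle^2\lesssim1.$$
So every policy has rejection probability $O^*(U(\pi))\lesssim n^{-1/2}\le\rho$.

*Norm bound.* In the new coordinates, the layer-$h$ block of $M$ is multiplied by $(2d\bar J_h)^{1/2}$. It therefore suffices to bound $\|v\|_{\bar J_h}$ for each row $v$.

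Take an Auerbach basis $v_1,\dots,v_{d'}$ for the seminorm $\mathsf N(v)=\mathbb E^{\pi^\circ}\|v\|_{J_h(S_h)}$, modulo its kernel. Almost surely, every sampled state satisfies $\|v\|_{J_h(s)}\le\mathsf N(v)\sum_l\|v_l\|_{J_h(s)}$ for all $v$. The last sum has mean at most $d$. By Markov's inequality, w.h.p. $\|v\|_{\bar J_h}\le\operatorname{poly}(K,d,H)\,\mathsf N(v)$ for all $v$. By (9), the rows satisfy $\mathsf N(v)\le2\sqrt H$. ∎

### C.2 Proof of Lemma 5.2

Condition on the warm-up and discard its transitions. Every function below is determined by $O(d^2)$ polynomially bounded parameters and $O^*(1)$ discrete choices. The parameters are those of the Gibbs policy, $\Omega_l^{1/2}$, $\Lambda_l^{-1/2}$ and a regression vector. The dependence is polynomially Lipschitz in the supremum norm. So these classes have logarithmic covering number $O^*(1)$ at scale $1/K$.

**General case.** Let $\hat P_l$ be the least-squares transition operator. For such classes, w.h.p. $|(\hat P_l-P_l)f|\le\beta_0\sigma_l$ whenever $|f|\le1$, with $\beta_0\lesssim1$ (Jin et al., 2020, Lemma D.4; LWZ, Theorem D.2). Put $f_h=f/F$ and
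$$f_l(s)=\chi_l(s)\sum_a\pi_l(a\mid s)\operatorname{CLIP}_{[-1,1]}\hat P_lf_{l+1}(s,a).$$
Backward induction gives $|Ff_1(s_1)-\mathbb E_hf|\le\beta_0FU_h$. Here $U_h\le\sqrt{Hu_h}$ is the expected sum of $\sigma_l$ over the steps $l<h$ before stopping.

Run the same recursion with terminal value zero, added reward $(1+\beta_0H)\sigma_l$, and clipping to $[0,H]$. Its output satisfies $U_h\le\hat U_h\le(1+2\beta_0H)U_h$. Take
$$\tau_h=(\beta_0\hat U_h/\rho)^2\lesssim u_h/\rho^2=\Gamma u_h .$$
Decreasing a survival probability only decreases $U_h$.

**Contextual case.** Only $h=2$ needs estimation, and $\chi_1=1$. With $N$ observed contexts, $u_2=1/(N+1)$. By Bernstein's inequality on a net, the sample mean has squared error $O^*(u_2\,\mathbb E_2f^2+u_2^2F^2)$. Take $\tau_2=\beta_0u_2/\rho$ for a large enough $\beta_0\lesssim1$, and note that $1/\rho=\Gamma$.

**Tabular case.** Evaluate in the empirical MDP. By Bernstein's inequality for each next state, a row with $N$ samples has squared Hellinger error $O^*(1/(N+1))=O^*(\sigma_l^2)$.

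Let $\mathsf P$ and $\hat{\mathsf P}$ be the true and empirical laws of the trajectory, cut off at $S_h$ or at the stopping time. Put $\mathsf h^2=\sum(\sqrt{\mathsf P}-\sqrt{\hat{\mathsf P}})^2$, and let $\hat u_h$ be the empirical counterpart of $u_h$. Replacing one layer at a time, in either order, gives
$$\mathsf h^2\le\beta_0\min(u_h,\hat u_h)\qquad\text{with }\beta_0\lesssim1.$$
Hence $\hat u_h\le2u_h+2H\mathsf h^2\lesssim u_h$. By Cauchy–Schwarz, the squared evaluation error is at most
$$\mathsf h^2\sum f^2\big(\sqrt{\mathsf P}+\sqrt{\hat{\mathsf P}}\big)^2\le\mathsf h^2\big(8\,\mathbb E_hf^2+2F^2\mathsf h^2\big).$$
Take $\tau_h=8\beta_0\hat u_h/\rho\lesssim\Gamma u_h$. Stopping earlier is a post-processing of the trajectory, so it increases neither $\mathsf h$ nor the second moment. ∎
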